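\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}

\title{Learning noisy manifolds without denoising the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a submanifold of a Euclidean space from $M$ samples corrupted by Gaussian noise is a basic problem in manifold learning. Genovese, Perone-Pacifico, Verdinelli and Wasserman gave upper and lower bounds for its minimax Hausdorff risk which differ by a power of $\log M$. We approach the problem through the localized spherical polynomial kernels that Mhaskar and O'Dowd used for function approximation on an unknown manifold. Since these are ambient polynomials of low degree, one can correct the kernel for the noise and leave the data alone. The resulting explicit estimator is minimax optimal up to constants for compact $C^\gamma$ manifolds, $\gamma>1$, uniformly over any bounded range of known noise levels. At a fixed noise level the rate is $(\log\log M/\log M)^\gamma$. For unbounded manifolds estimated in a window the rate is $(\log M)^{-\gamma/2}$, which for $\gamma=2$ is the order of the earlier lower bound.
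\end{abstract}

\section{Introduction}

Much of modern data analysis rests on the belief that high dimensional data lie on a manifold of low dimension. Measured data never do so exactly. The simplest model of the discrepancy is a data set $\mathcal{D}=\{Y_j\}_{j=1}^M$ with
\begin{equation}\label{eq:model}
Y_j=X_j+\sigma Z_j .
\end{equation}
Here the $X_j$ are drawn from a distribution $\mu$ on an unknown $q$-dimensional manifold $\XX\subset\RR^Q$, the $Z_j$ are standard Gaussian vectors in $\RR^Q$, all of these are independent, and $\sigma\ge0$ is known. One asks how accurately $\XX$ can be recovered in the Hausdorff distance $d_H$.

The case $\sigma=0$ is well understood \cite{GPVW,KZ,AL}. Noise brings three difficulties.
\begin{enumerate}
\item The observations fill the ambient space, so $\XX$ is not their support.
\item Local averaging leaves a bias that depends on $\sigma$ and does not disappear as $M\to\infty$.
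\item Deconvolution recovers $\mu$ only up to a certain resolution. To benefit from the smoothness of $\XX$, one has to locate it much more accurately than that resolution.
\end{enumerate}
For fixed $\sigma$ and possibly unbounded manifolds of positive reach, Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{GPVW} obtained a lower bound of order $1/\log M$ and upper bounds of order $(\log M)^{-(1-\delta)/2}$, $\delta>0$. To our knowledge, the correct order has remained open, for unbounded as well as for compact manifolds.

We determine it with an idea from a different problem. Mhaskar and O'Dowd \cite{MO} approximate a function on an unknown manifold by a single average of a localized kernel $\Phi_{n,q}$. The kernel is designed for the sphere $\mathbb{S}^q$ and uses nothing about the manifold except $q$. It resolves distances of order $1/n$, and it is a polynomial of degree only $O(n)$ in the ambient variables. For any polynomial $P$ there is a polynomial $\UU P$ with $\EE\,\UU P(Y_j)=\int P\,d\mu$. Our estimator is built from the averages
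\begin{equation}\label{eq:proto}
\frac1M\sum_{j=1}^M(\UU P)(Y_j),
\end{equation}
where $P$ is the square of their kernel multiplied by a polynomial of fixed degree.

\begin{theorem}[\textbf{Informal statement}]
For compact $C^\gamma$ manifolds carrying a density bounded above and below, the minimax Hausdorff risk in the model \eqref{eq:model} has the exact order $\rho^\gamma$, where $\rho=\rho(M,\sigma)$ is given in \eqref{eq:rho}. For fixed $\sigma>0$, this order is
\[
\left(\frac{\log\log M}{\log M}\right)^{\gamma}.
\]
\end{theorem}

The precise statement is Theorem~\ref{theo:main}. We point out four of its features.
\begin{enumerate}
\item The bounds match up to constants that do not depend on $\sigma$ in a bounded interval. They describe the whole transition from noiseless sampling to deconvolution.
\item At a fixed noise level, the order depends on the smoothness of the manifold, and on neither $q$ nor $Q$.
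\item For $\gamma=2$ the rate is faster than the lower bound in \cite{GPVW}. The reason is compactness. For unbounded manifolds we show that the order is $(\log M)^{-\gamma/2}$ (Theorem~\ref{theo:unbounded}).
\item The estimator is given by a formula. It estimates no tangent spaces or charts, and it needs no smoothness of the density.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:overview} outlines the argument. The kernels are reviewed in Section~\ref{sec:background}, and the results are stated in Section~\ref{sec:main}. Section~\ref{sec:examples} gives examples of manifolds that are hard to tell apart. The theorems are proved in Section~\ref{sec:proofs}. Standard facts about manifolds and testing are collected in the appendix.

\section{Related ideas}\label{sec:related}

Without noise, the rate for manifolds of positive reach is $(\log M/M)^{2/q}$. The upper bound is in \cite{GPVW}, and Kim and Zhou \cite{KZ} showed that the logarithm is needed. Aamari and Levrard \cite{AL} obtained the upper bound $(\log M/M)^{\gamma/q}$ for integers $\gamma\ge2$ by fitting local polynomials. For $\gamma=2$ and small, bounded noise nearly orthogonal to the manifold, Puchkin and Spokoiny \cite{PS} found a rate of the type familiar in nonparametric regression. Both kinds of rate appear as regimes of our theorem.

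For small Gaussian noise, Fefferman, Ivanov, Lassas and Narayanan \cite{FILN1} reach the accuracy $O(\sigma^2)$. Yao, Su, Li and Yau \cite{YSLY} reach $O(\sigma^2\log(1/\sigma))$ with $M$ of order $\sigma^{-q-3}$. At that sample size, our theorem with $\gamma=2$ shows that the optimal accuracy is $\sigma^2/\log(1/\sigma)$. Large noise is treated in \cite{FILN2} under an additional condition of convexity type on the manifold.

Besides \cite{GPVW}, the closest work is that of Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL}. They estimate compact supports at the rate $1/\log M$, up to powers of $\log\log M$. They do not need the support to be smooth, and under structural conditions they allow the noise distribution to be unknown. We assume known noise, and obtain a faster rate for every $\gamma>1$.

Several of our tools have a history. The formula we use for $\UU$ goes back to Stefanski \cite{St}. Unbiased estimation of moments up to degree about $\log M/\log\log M$, with moment matching for the lower bound, is familiar from \cite{CL,WY}. Correcting local polynomial moments for noise is the method of Delaigle, Fan and Carroll \cite{DFC} in regression. Our rule for accepting a point is a localized relative of the Christoffel function methods in \cite{PPL}. In the lower bounds, two opposite cosine perturbations were used in \cite{GPVW}, and many independent cells were used in \cite{KZ} to gain a logarithm.

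\begin{example}
This example indicates why the degree of the kernel matters. Let $Q=1$ and $\sigma=1$. For $P(y)=e^{iny}$ one has $\UU P=e^{n^2/2}P$, so Fourier methods can afford $n$ of order $\sqrt{\log M}$. For $P(y)=y^n$, $\UU P$ is the Hermite polynomial, with $\EE(\UU P(Z))^2=n!$. Polynomial methods can therefore afford $n$ of order $\log M/\log\log M$. To exploit this, one needs resolution $1/n$ at degree $O(n)$. The kernels of \cite{MO} have this property, whereas the earlier kernels of \cite{Mh} involve degree $O(n^2)$. \qed
\end{example}

\section{An overview of the proof}\label{sec:overview}

Fix a point $x$. To each polynomial $p$ of degree less than $\gamma$ we associate the vector $G_xp$ of moments of $p\,d\mu$, localized to a distance about $1/n$ from $x$. If $x\in\XX$, then near $x$ the restriction of $p$ to $\XX$ is within $O(n^{-\gamma})$ of a polynomial in $q$ variables. Hence $G_xp$ controls $p(x)$ up to $O(n^{-\gamma})$. If $x$ is at distance $\varepsilon$ from $\XX$, an approximate equation of $\XX$ gives a polynomial with $p(x)=\varepsilon$ and $G_xp=O(n^{-\gamma})$. Thus the matrix $G_x$ locates $\XX$ to accuracy $n^{-\gamma}$.

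Next, we replace $G_x$ by averages of the form \eqref{eq:proto}. The operator $\UU$ averages over imaginary shifts, so the error is governed by the localization of the kernel at complex points. A concentration inequality then allows $n$ to be of order $1/\rho$.

For the lower bound at large noise, we corrugate a sphere and rotate it by half a period. This moves the manifold but preserves all moments of low degree. At small noise, we place many localized corrugations with independent signs and show that some sign cannot be recovered.

\section{Background}\label{sec:background}

Fix integers $Q>q\ge1$ and reals $\gamma>1$, $\Lambda\ge1$, $\sigma_0>0$. Let $m$ be the largest integer less than $\gamma$. The norm of $C^\gamma$ is the sum of the supremum norms of the derivatives of order at most $m$ and the $(\gamma-m)$-H\"older constants of those of order $m$. We write $B(x,r)$ for a closed Euclidean ball.

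\medskip
\noindent\textbf{The constant convention.}
\textit{Constants may depend on $q,Q,\gamma,\Lambda,\sigma_0$ and on fixed auxiliary choices. Unless stated otherwise, they do not depend on $M$, $n$, $\mu$, or $\sigma\in[0,\sigma_0]$. The letter $c$ may change its value at each occurrence. We write $A\ls B$ for $A\le cB$, and $A\sim B$ for $A\ls B\ls A$. The word ``large'' means larger than such a constant.}

\subsection{Localized kernels}

Let $K_{q,k}(x\cdot y)$ be the reproducing kernel of the spherical harmonics of degree $k$ on $\mathbb{S}^q$, for the uniform probability measure. Fix a smooth $h:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put
\[
\Phi_{n,q}(t)=\sum_{k=0}^nh(k/n)K_{q,k}(t).
\]
This is a polynomial of degree at most $n$. Since $K_{q,k}(1)\sim(k+1)^{q-1}$, we have $\Phi_{n,q}(1)\sim n^q$.

\begin{proposition}[{\cite[Proposition 4.1]{MO}}]\label{prop:MO}
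For every $S>0$ and $0\le\theta\le\pi$,
\[
|\Phi_{n,q}(\cos\theta)|\ls n^q(1+n\theta)^{-S},\qquad
|\Phi_{n,q}(\cos\theta)-\Phi_{n,q}(1)|\ls n^{q+1}\theta .
\]
\end{proposition}

Projecting the data to a sphere, as in \cite{MO}, would destroy the additive form of the noise. However, $x\cdot y=1-|x-y|^2/2$ for unit vectors, and the right side makes sense everywhere. After a change of scale, we define
\begin{equation}\label{eq:w}
w_n(x,y)=\frac{1}{\Phi_{n,q}(1)}\,\Phi_{n,q}\!\left(1-\frac{|x-y|^2}{36Q}\right)^{2},
\qquad
\Psi_{\alpha,x}(y)=\big(n(y-x)\big)^\alpha w_n(x,y),
\end{equation}
for multi-indices $|\alpha|\le m$. These are polynomials in $y$ of degree at most $4n+m$. For $x\in B(0,2)$ and $y\in[-4,4]^Q$, the argument of $\Phi_{n,q}$ is $\cos\theta$ with $\theta\sim|x-y|$. For such $x$ and $y$, Proposition~\ref{prop:MO} gives
\begin{equation}\label{eq:wloc}
0\le w_n(x,y)\ls n^q(1+n|x-y|)^{-S},\qquad w_n(x,y)\gs n^q\ \text{ if }|x-y|\le c/n .
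\end{equation}
The localization persists at complex points.

\begin{lemma}\label{lem:complex}
For every integer $S\ge1$, $x\in B(0,2)$, $|\alpha|\le m$, and $y,t\in\RR^Q$,
\[
|\Psi_{\alpha,x}(y+it)|\ls n^q(1+n|y-x|)^{-S}\big(1+|t|+(|y|-2)_+\big)^{cn}.
\]
\end{lemma}

\begin{proof}
Let $J(\zeta)=\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|$. By the classical Bernstein--Walsh inequality, a univariate polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $J(\zeta)^k$ on $\mathbb{C}$. For $a\in[-1/2,1/2]$ we have $J(\zeta)\le1+c|\zeta-a|$. Indeed, both branches have modulus $1$ at $a$ and bounded derivative for $|\zeta-a|\le1/4$, and $J(\zeta)\le2|\zeta|+1$ everywhere.

We apply this in each variable, comparing $y+it$ with the point of $B(0,2)$ nearest to $y$. Since $1+cs\le(1+s)^c$ for $c\ge1$ and $s\ge 0$, every polynomial $P$ of degree at most $k$ satisfies
\[
|P(y+it)|\le\big(1+|t|+(|y|-2)_+\big)^{ck}\max_{[-4,4]^Q}|P| .
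\]
Choose a real unit vector $\mathbf{e}$ with $\mathbf{e}\cdot(y-x)=|y-x|$, and take $P(\zeta)=(1+n\mathbf{e}\cdot(\zeta-x))^S\Psi_{\alpha,x}(\zeta)$. Its degree is $\ls n$, and \eqref{eq:wloc} with $S+m$ in place of $S$ bounds it by $cn^q$ on the cube. At $\zeta=y+it$, its first factor has modulus at least $(1+n|y-x|)^S$.
\end{proof}

\subsection{Correction for the noise}

Let $P$ be an entire function of at most exponential growth, real on $\RR^Q$. With $Z'$ a standard Gaussian vector, put
\[
(\UU P)(y)=\EE\,P(y+i\sigma Z').
\]
For a polynomial this is the finite sum $\sum_k(-\sigma^2/2)^k\Delta^kP(y)/k!$. If $Z$ is an independent copy of $Z'$, the law of $Z+iZ'$ is invariant under multiplication by $e^{i\theta}$. The mean value property on circles therefore gives
\begin{equation}\label{eq:unbiased}
\EE\,(\UU P)(x+\sigma Z)=P(x),\qquad x\in\RR^Q .
\end{equation}

\section{Estimation of manifolds}\label{sec:main}

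We first describe the class of distributions, then the estimator, and then its accuracy.

\begin{definition}\label{def:regular}
A closed set $\XX\subset\RR^Q$ is a \textbf{$(\gamma,\Lambda)$-regular manifold} if the following holds for each $z\in\XX$. There are orthonormal affine coordinates $(u,v)\in\RR^q\times\RR^{Q-q}$ with origin $z$, and a function $g$ with $g(0)=0$, $Dg(0)=0$, $\|g\|_{C^\gamma(\RR^q)}\le\Lambda$, such that $\XX$ coincides with the graph $v=g(u)$ inside $B(z,1/\Lambda)$.

The class $\mathcal{P}$ consists of the probability measures $d\mu=f_0\,d\mathrm{vol}$ on such manifolds $\XX\subset B(0,1)$, with $1/\Lambda\le f_0\le\Lambda$.
\end{definition}

For $\gamma=2$ and suitable $\Lambda$, this includes the usual classes of compact manifolds without boundary whose reach is bounded below (cf. \cite{AL}). The minimax risk is
\[
\mathcal{R}(M,\sigma)=\inf_{A}\ \sup_{\mu\in\mathcal{P}}\ \EE\,d_H(A(\mathcal{D}),\XX),
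\]
where $A$ ranges over all set-valued estimators. We write
\[
L=\log M,\qquad \beta=q+2\gamma-2,\qquad \sigma_*=(L/M)^{1/\beta},\qquad \ell=1+\log\max(1,\sigma/\sigma_*),
\]
and
\begin{equation}\label{eq:rho}
\rho=\max(\rho_1,\rho_2,\rho_3),\qquad
\rho_1=\Big(\frac LM\Big)^{1/q},\quad
\rho_2=\Big(\frac{\sigma^2L}M\Big)^{1/(q+2\gamma)},\quad
\rho_3=\frac{\log(1+\sigma\sqrt\ell)}{\ell}.
\end{equation}
For large $M$,
\begin{equation}\label{eq:ell}
1\le\ell\ls L,\qquad\text{and}\qquad \ell\sim L\ \text{ if }\ \sigma\ge\sqrt{\sigma_*}.
\end{equation}
Since $\rho_3\le\sigma/\sqrt\ell$, it follows that $\rho\to0$ as $M\to\infty$, uniformly in $\sigma\in[0,\sigma_0]$. Also, $\rho\ge1/M$.

Let $\Pi$ be the space of real polynomials on $\RR^Q$ of degree at most $m$, and let $\|p\|$ be the Euclidean norm of the coefficients of $p\in\Pi$. For $x\in B(0,2)$ define linear maps on $\Pi$ by
\[
G_xp=\Big(\int p\,\Psi_{\alpha,x}\,d\mu\Big)_{|\alpha|\le m},\qquad
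\widehat G_xp=\Big(\frac1M\sum_{j=1}^M\UU(p\,\Psi_{\alpha,x})(Y_j)\Big)_{|\alpha|\le m}.
\]
We regard them as square matrices in the monomial basis. Let $\mathbf{v}(x)=(x^\alpha)_{|\alpha|\le m}$ and $\mathcal{C}=n^{-\gamma}\mathbb{Z}^Q\cap B(0,2)$. Given a threshold $C_*$, our estimator is
\begin{equation}\label{eq:estimator}
\widehat\XX_n=\Big\{x\in\mathcal{C}:\ \mathbf{v}(x)^T\big(\widehat G_x^T\widehat G_x+n^{-2\gamma}I\big)^{-1}\mathbf{v}(x)\le C_*^2\Big\},
\end{equation}
replaced by $\{0\}$ if this set is empty. The condition in \eqref{eq:estimator} is equivalent to
\begin{equation}\label{eq:accept}
|p(x)|\le C_*\big(|\widehat G_xp|^2+n^{-2\gamma}\|p\|^2\big)^{1/2}\qquad\text{for all }p\in\Pi .
\end{equation}
For fixed $Q$ and $\gamma$, the number of operations needed to evaluate \eqref{eq:estimator} is polynomial in $M$ and $n$.

\begin{theorem}\label{theo:main}
Let $M$ be large and $0\le\sigma\le\sigma_0$.

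{\rm(a)} There are constants $\kappa$ and $C_*$ such that, with $n=\lfloor\kappa/\rho\rfloor$, for every $\mu\in\mathcal{P}$ we have with probability at least $1-M^{-\gamma}$
\[
d_H(\widehat\XX_n,\XX)\ls\rho^\gamma .
\]
In particular, $\mathcal{R}(M,\sigma)\ls\rho^\gamma$.

{\rm(b)} There is $\Lambda_0=\Lambda_0(q,Q,\gamma)$ such that $\mathcal{R}(M,\sigma)\gs\rho^\gamma$ whenever $\Lambda\ge\Lambda_0$.
\end{theorem}

Some lower bound on $\Lambda$ is needed in (b), since $\mathcal{P}$ may otherwise be empty. From now on we assume $\Lambda\ge\Lambda_0$. The first corollary concerns noise of a fixed size.

\begin{corollary}\label{cor:fixed}
For fixed $\sigma>0$, with constants depending on $\sigma$,
\[
\mathcal{R}(M,\sigma)\sim(\log\log M/\log M)^\gamma .
\]
The order is the same if $\mu$ is known to be the uniform distribution on $\XX$.
\end{corollary}

The second concerns noise that is small in relation to the sample size.

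\begin{corollary}\label{cor:small}
Let $\sigma=M^{-\nu}$ with $\nu>0$. With constants depending on $\nu$,
\[
\mathcal{R}(M,\sigma)\sim
\begin{cases}
(\log M/M)^{\gamma/q},&\nu\ge\gamma/q,\\
(\sigma^2\log M/M)^{\gamma/(q+2\gamma)},&1/\beta\le\nu<\gamma/q,\\
(\sigma/\sqrt{\log M})^{\gamma},&0<\nu<1/\beta .
\end{cases}
\]
\end{corollary}

We turn to unbounded manifolds. Let $\mathcal{P}_\infty$ consist of the probability measures $f_0\,d\mathrm{vol}$ on $(\gamma,\Lambda)$-regular manifolds $\XX$ that meet $B(0,1)$, with $f_0\le\Lambda$ on $\XX$ and $f_0\ge1/\Lambda$ on $\XX\cap B(0,3)$. We measure the error in a window:
\[
d_{\rm loc}(A,\XX)=\max\Big\{\sup_{x\in\XX\cap B(0,1)}\dist(x,A),\ \sup_{x\in A\cap B(0,1)}\dist(x,\XX)\Big\}.
\]
In \cite{GPVW} both sets are intersected with the window before $d_H$ is taken. We use this variant because that intersection is unstable when $\XX$ grazes the boundary of the window.

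\begin{theorem}\label{theo:unbounded}
For fixed $\sigma>0$ and large $M$, with constants depending on $\sigma$,
\[
\inf_A\ \sup_{\mu\in\mathcal{P}_\infty}\EE\,d_{\rm loc}(A(\mathcal{D}),\XX)\sim(\log M)^{-\gamma/2}.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

The two constructions in this section show what the data cannot detect. They underlie the lower bounds in Section~\ref{sec:proofs}.

\subsection{Corrugated spheres}\label{subsec:spheres}

Regard $\mathbb{S}^q$ as a subset of $\RR^{q+1}\subset\RR^Q$. For an integer $k\ge1$, let $H_k(\theta)=\operatorname{Re}(\theta_1+i\theta_2)^k$ and
\[
\XX_\pm=\big\{\big(\tfrac12\pm\varepsilon H_k(\theta)\big)\theta:\ \theta\in\mathbb{S}^q\big\},\qquad\varepsilon=ck^{-\gamma}.
\]
Let $\mu_\pm$ be the uniform probability measures on $\XX_\pm$.

\begin{proposition}\label{prop:spheres}
If $c$ is small enough, then $\mu_\pm\in\mathcal{P}$, $d_H(\XX_+,\XX_-)\gs k^{-\gamma}$, and $\int P\,d\mu_+=\int P\,d\mu_-$ for all polynomials $P$ of degree less than $k$.
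\end{proposition}

\begin{proof}
The derivatives of $H_k$ of order $j\le m+1$ on $\mathbb{S}^q$ are $\ls k^j$. Hence $\|H_k\|_{C^\gamma}\ls k^\gamma$, and $\mu_\pm\in\mathcal{P}$ by Appendix~\ref{app:manifolds}.

Let $\mathbf{e}_1$ be the first coordinate vector, so that $(\frac12+\varepsilon)\mathbf{e}_1\in\XX_+$. If $|\theta-\mathbf{e}_1|\le1/k$, then $H_k(\theta)\ge0$, and the corresponding point of $\XX_-$ has norm at most $1/2$. All other points of $\XX_-$ are at distance $\gs1/k$ from $(\frac12+\varepsilon)\mathbf{e}_1$. This gives the separation.

Let $R_t$ be the rotation by the angle $t$ in the first two coordinates. Then $R_{\pi/k}$ exchanges $\mu_+$ and $\mu_-$. The function $t\mapsto\int P(R_ty)\,d\mu_+(y)$ is a trigonometric polynomial of degree less than $k$ with period $2\pi/k$, so it is constant. Its values at $0$ and $\pi/k$ are the two integrals.
\end{proof}

\subsection{Corrugated planes}

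For graphs over a plane, the reflection $g\mapsto-g$ takes the place of the rotation. Only the odd powers of $g$ distinguish the two graphs. Let $\varphi$ denote the standard Gaussian density in any dimension.

\begin{proposition}\label{prop:planes}
Let $\lambda\ge0$ be a nonzero integrable function on $\RR^q$, let $g:\RR^q\to[-1,1]$ be measurable, and put
\[
F_\pm(u,v)=\int\varphi(u-u')\,\varphi(v\mp g(u'))\,\lambda(u')\,du',\qquad(u,v)\in\RR^q\times\RR .
\]
Then
\[
\iint\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\,du\,dv\le4\sum_{j\text{ odd}}\frac1{j!}\int\frac{\big(\varphi*(\lambda g^j)\big)^2}{\varphi*\lambda}\,du .
\]
\end{proposition}

\begin{proof}
The integrand on the left is at most $(F_+-F_-)^2/(F_++F_-)$. Since
\[
\varphi(v-g)+\varphi(v+g)=2\varphi(v)e^{-g^2/2}\cosh(vg)\ge\varphi(v),
\]
we have $F_++F_-\ge\varphi(v)(\varphi*\lambda)(u)$. The generating function of the Hermite polynomials $\mathrm{He}_j$ gives
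\[
F_+-F_-=2\varphi(v)\sum_{j\text{ odd}}\frac{\mathrm{He}_j(v)}{j!}\,\big(\varphi*(\lambda g^j)\big)(u).
\]
We now integrate in $v$, using $\int\mathrm{He}_j\mathrm{He}_k\,\varphi=j!\,\delta_{jk}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We study $G_x$ in Section~\ref{subsec:operator}, and pass to $\widehat G_x$ in Section~\ref{subsec:discrete}. This proves Theorem~\ref{theo:main}(a). Part (b) and the corollaries are proved in Section~\ref{subsec:lower}, and Theorem~\ref{theo:unbounded} in Section~\ref{subsec:unbounded}.

\subsection{The integral operator}\label{subsec:operator}

We have $\mu(B(x,r))\ls r^q$ for all $x\in\RR^Q$ and $r>0$. For small $r$ this follows from Definition~\ref{def:regular}, and otherwise from $\mu(\RR^Q)=1$. Summing over dyadic shells gives
\begin{equation}\label{eq:shells}
\int(1+n|y-x|)^{-q-1}\,d\mu(y)\ls n^{-q}\qquad\text{for every }x\in\RR^Q .
\end{equation}

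\begin{theorem}\label{theo:operator}
Let $n$ be large, $x\in B(0,2)$, and $\varepsilon=\dist(x,\XX)$. There is an inner product norm $\|\cdot\|_x$ on $\Pi$, with $\|p\|_x\ge n^{-\gamma}\|p\|$, that has the following properties.

{\rm(a)} For all $p\in\Pi$, we have $|G_xp|\ls\|p\|_x$ and
\begin{equation}\label{eq:growth}
|p(y)|\ls\|p\|_x(1+n|y-x|)^\gamma,\qquad y\in\XX .
\end{equation}

{\rm(b)} There is a constant $c_0$ such that if $\varepsilon\le\sqrt Q\,n^{-\gamma}$, then for all $p\in\Pi$,
\[
|p(x)|\ls\|p\|_x\le c_0\big(|G_xp|+n^{-\gamma}\|p\|\big).
\]

{\rm(c)} There is $p\in\Pi$ with $p(x)=\varepsilon$ and $\|p\|_x\ls n^{-\gamma}$.
\end{theorem}

\begin{proof}
Fix a point $z\in\XX$ nearest to $x$, and take the coordinates $(u,v)$ and the function $g$ of Definition~\ref{def:regular} at $z$. Then $|z|\ls1$, and $|y-z|\le2|y-x|$ for $y\in\XX$. Let $Tp$ be the Taylor polynomial of degree $m$ at $0$ of $u\mapsto p(u,g(u))$. Let $[p]$ be the Euclidean norm of the coefficients of $u\mapsto Tp(u/n)$, and define
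\[
\|p\|_x^2=[p]^2+n^{-2\gamma}\|p\|^2 .
\]
Write $r(y)=Tp(u(y))$, where $u(y)$ is the $u$-coordinate of $y$. For $y\in\XX$,
\begin{equation}\label{eq:taylor}
|r(y)|\ls[p](1+n|y-z|)^m,\qquad|p(y)-r(y)|\ls\|p\|\,|y-z|^\gamma .
\end{equation}
The second estimate is Taylor's theorem if $|y-z|\le1/\Lambda$. Otherwise it holds because $|p(y)|+|r(y)|\ls\|p\|(1+|y-z|)^m$.

(a) The estimates \eqref{eq:taylor} give \eqref{eq:growth}. The bound for $G_xp$ then follows from \eqref{eq:wloc} and \eqref{eq:shells}.

(b) Since $p(z)=Tp(0)$, we have $|p(x)|\le[p]+c\varepsilon\|p\|\ls\|p\|_x$. Since $n|x-z|\ls1$, the function $r$ is a polynomial of degree at most $m$ in $n(y-x)$ with coefficients $\ls[p]$. Writing $w=w_n(x,\cdot)$, we conclude that
\[
\Big|\int p\,r\,w\,d\mu\Big|\ls[p]\,|G_xp| .
\]
By \eqref{eq:taylor}, \eqref{eq:wloc} and \eqref{eq:shells},
\[
\int|p-r|\,|r|\,w\,d\mu\ls[p]\,n^{-\gamma}\|p\| .
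\]
Finally, $n\varepsilon$ is small because $\gamma>1$. So $w\gs n^q$ at the points $(u,g(u))\in\XX$ with $|u|\le c/n$. As $w\ge0$ and $f_0\ge1/\Lambda$, the equivalence of norms on polynomials of degree at most $m$ yields
\[
\int r^2w\,d\mu\gs n^q\int_{|u|\le c/n}Tp(u)^2\,du\gs[p]^2 .
\]
The last three displays give $[p]\ls|G_xp|+n^{-\gamma}\|p\|$, which proves (b).

(c) The vector $x-z$ is normal to $\XX$ at $z$, so $x=(0,\varepsilon\mathbf{e})$ for a unit vector $\mathbf{e}\in\RR^{Q-q}$. Let $g_m$ be the Taylor polynomial of degree $m$ of $g$ at $0$, and put $p(u,v)=\mathbf{e}\cdot(v-g_m(u))$. Then $p(x)=\varepsilon$, $Tp=0$, and $\|p\|\ls1$.
\end{proof}

\subsection{Discretization}\label{subsec:discrete}

We need Bernstein's inequality in its form for unbounded variables.

\begin{proposition}[{\cite[Section 2.8]{BLM}}]\label{prop:bernstein}
Let $W_1,\dots,W_M$ be independent copies of a real random variable $W$ with $\EE|W|^j\le\frac12j!\,VB^{j-2}$ for all integers $j\ge2$. Then for $t>0$,
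\[
\Prob\Big(\Big|\frac1M\sum_{j=1}^MW_j-\EE W\Big|\ge t\Big)\le2\exp\Big(-\frac{Mt^2}{2(V+Bt)}\Big).
\]
\end{proposition}

\begin{theorem}\label{theo:discrete}
For each $\eta\in(0,1)$ there is $\kappa\in(0,1]$ with the following property. If $M$ is large (depending on $\eta$) and $n=\lfloor\kappa/\rho\rfloor$, then with probability at least $1-M^{-\gamma}$,
\begin{equation}\label{eq:event}
|\widehat G_xp-G_xp|\le\eta\|p\|_x\qquad\text{for all }x\in\mathcal{C},\ p\in\Pi .
\end{equation}
\end{theorem}

\begin{proof}
The constants in the estimates below do not depend on $\kappa\in(0,1]$, which is chosen last. Fix $x\in\mathcal{C}$, $|\alpha|\le m$, and $p$ with $\|p\|_x=1$, so that $\|p\|\le n^\gamma$. Let $Y=X+\sigma Z$ be one observation, and put
\[
W=\UU(p\Psi_{\alpha,x})(Y).
\]
By \eqref{eq:unbiased}, $\EE W$ is the component of $G_xp$ with index $\alpha$.

\emph{Step 1: a pointwise bound.}
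Since $n\rho_3\le\kappa$, concavity of the logarithm gives, for $s\ge0$,
\begin{equation}\label{eq:amplify}
n\log(1+\sigma s)\le n\max(1,s/\sqrt\ell)\log(1+\sigma\sqrt\ell)\le\kappa\ell+\kappa\sqrt\ell\,s .
\end{equation}
Let $\zeta=\sigma(Z+iZ')$, so that $W$ is the expectation of $(p\Psi_{\alpha,x})(X+\zeta)$ over $Z'$. By \eqref{eq:growth} and the mean value theorem,
\[
|p(X)|\ls(1+n|Y-x|)^\gamma+n^\gamma|\zeta|^\gamma,\qquad
|p(X+\zeta)-p(X)|\ls n^\gamma|\zeta|(1+|\zeta|)^{m-1}.
\]
Therefore
\[
|p(X+\zeta)|\ls(1+n|Y-x|)^\gamma(1+\sigma n^\gamma)(1+|Z|)(1+|Z'|)(1+|\zeta|)^{\gamma-1}.
\]
Let $Z^\sharp=|Z|$ if $\sigma|Z|>1$, and $Z^\sharp=0$ otherwise. Then $(|Y|-2)_+\le\sigma Z^\sharp$ and $1+|\zeta|\le2(1+\sigma Z^\sharp+\sigma|Z'|)$. We apply Lemma~\ref{lem:complex} with $S\ge q+1+\gamma$, and then \eqref{eq:amplify} with $s=Z^\sharp+|Z'|$. Using $\EE(1+|Z'|)e^{t|Z'|}\ls e^{t^2}$ to integrate over $Z'$, we obtain
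\begin{equation}\label{eq:W}
|W|\ls n^q(1+\sigma n^\gamma)\,\frac{1+|Z|}{(1+n|Y-x|)^{q+1}}\,\exp\big(c\kappa\ell+c\kappa\sqrt\ell\,Z^\sharp\big).
\end{equation}

\emph{Step 2: truncation.}
Since $n\le M$ and $\ell\ls L$, \eqref{eq:W} gives $\EE W^2\le M^{c_1}$ for a constant $c_1$. Choose $c_2$ so that $\Prob(|Z|>c_2\sqrt L)\le M^{-c_1-\gamma-2}$, and let $W'=W\mathbf{1}\{|Z|\le c_2\sqrt L\}$. By the Cauchy--Schwarz inequality, $|\EE W-\EE W'|\le1/M$. With probability at least $1-M^{-\gamma-1}$, all $M$ noise vectors satisfy $|Z_j|\le c_2\sqrt L$.

If $|Z|\le c_2\sqrt L$ and $Z^\sharp\ne0$, then $\sigma>1/(c_2\sqrt L)\ge\sqrt{\sigma_*}$, and $Z^\sharp\ls\sqrt\ell$ by \eqref{eq:ell}. Hence, in all cases,
\[
|W'|\le B\,\frac{1+|Z|}{(1+n|Y-x|)^{q+1}},\qquad B=c\,n^q(1+\sigma n^\gamma)e^{c\kappa\ell}\ge n^q .
\]
We condition on $Z$ and apply \eqref{eq:shells} with center $x-\sigma Z$. This gives $\EE|W'|^j\le j!\,n^{-q}(cB)^j$ for $j\ge2$. Put $V=n^{-q}B^2$, and note that $B\le V$. By Proposition~\ref{prop:bernstein}, for $0<t\le1$ the empirical mean of $W'$ differs from $\EE W'$ by $t$ or more with probability at most $2\exp(-cMt^2/V)$.

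\emph{Step 3: the variance.}
We claim that, for small enough $\kappa$,
\begin{equation}\label{eq:V}
V\ls(n^q+\sigma^2n^{q+2\gamma})e^{c\kappa\ell}\ls\kappa M/L .
\end{equation}
If $\sigma\le\sigma_*$, then $\ell=1$, and the claim follows from $n\rho_1\le\kappa$ and $n\rho_2\le\kappa$. If $\sigma>\sigma_*$, then $n\le\kappa\ell/\log(1+\sigma)\ls\kappa\ell/\sigma$. Since $\beta>q$,
\[
n^q+\sigma^2n^{q+2\gamma}\ls\kappa\,\ell^{q+2\gamma}\sigma^{-\beta}=\kappa\,\ell^{q+2\gamma}e^{-\beta(\ell-1)}M/L .
\]
This gives \eqref{eq:V} as soon as $c\kappa\le\beta/2$.

\emph{Step 4: a union bound.}
Let $D=\dim\Pi$ and $t=\eta/(2D)$. For each $x\in\mathcal{C}$, let $p$ run through an orthonormal basis for $\|\cdot\|_x$. There are $\ls M^{\gamma Q}$ triples $(x,p,\alpha)$. Outside an event of probability
\[
M^{-\gamma-1}+cM^{\gamma Q}\exp(-ct^2L/\kappa),
\]
all entries of all the matrices $\widehat G_x-G_x$ in these bases are at most $t+1/M\le\eta/D$ in absolute value. This implies \eqref{eq:event}. For small enough $\kappa$ and large $M$, the exceptional probability is at most $M^{-\gamma}$.
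\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(a)]
We may assume $c_0\ge1$. Apply Theorem~\ref{theo:discrete} with $\eta=1/(2c_0)$, and suppose that \eqref{eq:event} holds. For large $M$, $n$ is large and $n\sim1/\rho$.

Every point of $\XX$ is within $\sqrt Q\,n^{-\gamma}$ of some $x\in\mathcal{C}$. For such $x$, Theorem~\ref{theo:operator}(b) and \eqref{eq:event} give
\[
|p(x)|\ls\|p\|_x\le2c_0\big(|\widehat G_xp|+n^{-\gamma}\|p\|\big),\qquad p\in\Pi .
\]
So $x$ satisfies \eqref{eq:accept} if $C_*$ is a sufficiently large constant.

Conversely, let $x\in\mathcal{C}$ satisfy \eqref{eq:accept}, and take $p$ from Theorem~\ref{theo:operator}(c). By part (a) of that theorem and \eqref{eq:event},
\[
\dist(x,\XX)=p(x)\ls|\widehat G_xp|+n^{-\gamma}\|p\|\ls\|p\|_x\ls n^{-\gamma}.
\]
Thus $d_H(\widehat\XX_n,\XX)\ls\rho^\gamma$. The bound for the risk follows because this distance never exceeds $3$, and $M^{-\gamma}\le\rho^\gamma$.
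\end{proof}

\subsection{Lower bounds}\label{subsec:lower}

We begin with large noise.

\begin{lemma}\label{lem:global}
If $\sqrt{\sigma_*}\le\sigma\le\sigma_0$, then $\mathcal{R}(M,\sigma)\gs\rho_3^\gamma$, even when $\mathcal{P}$ is restricted to uniform distributions.
\end{lemma}

\begin{proof}
Let $t=\sigma\sqrt L$, $K=Q+4$, and $k=\lceil eKL/\log(1+t)\rceil$. By \eqref{eq:ell}, $k\sim1/\rho_3$. Take $\mu_\pm$ from Proposition~\ref{prop:spheres}. Their moments of degree less than $k$ agree, so their characteristic functions satisfy
\[
|\widehat\mu_+(\xi)-\widehat\mu_-(\xi)|\le2\min\big(1,(e|\xi|/k)^k\big).
\]
If $|\xi|\le KL/t$, then $e|\xi|/k\le\log(1+t)/t\le(1+t)^{-1/2}$, and so $(e|\xi|/k)^k\le M^{-K}$. If $|\xi|>KL/t$, then $e^{-\sigma^2|\xi|^2/4}\le M^{-K}$. Hence, for all $\xi$,
\[
|\widehat\mu_+(\xi)-\widehat\mu_-(\xi)|\,e^{-\sigma^2|\xi|^2/2}\le2M^{-K}e^{-\sigma^2|\xi|^2/4}.
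\]
By Fourier inversion and $\sigma\ge1/M$, the two densities of $Y_1$ differ by at most $c\sigma^{-Q}M^{-K}\ls M^{-4}$ everywhere. Each has mass at most $M^{-2}$ outside a ball of radius $c\sqrt L$. Their $L^1$ distance is therefore $\ls M^{-2}$, and the two laws of $\mathcal{D}$ are at total variation distance $\ls1/M$. The two point bound of Appendix~\ref{app:testing} gives $\mathcal{R}(M,\sigma)\gs k^{-\gamma}$.
\end{proof}

For small noise, fix a compact $C^\infty$ hypersurface $\XX_0$ of $\RR^{q+1}$, without boundary and contained in $B(0,1/2)$, which coincides with $\RR^q\times\{0\}$ near a cube $[0,b]^q\times\{0\}$. Let $\delta=1/(4q+8\gamma)$. Divide the cube into $N=\lceil M^\delta\rceil^q$ congruent cubical cells $u_j+I$, where $I$ is centered at the origin. Below, $\mathcal{H}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{lemma}\label{lem:cells}
There are constants $c_3,c_4>0$ with the following property. Let $g:\RR^q\to\RR$ be supported in $\frac12I$, with $\|g\|_{C^\gamma}\le c_3$ and $g(0)>0$. Let $P_\pm$ be the law of $(U,\pm g(U),0)+\sigma Z$, with $U$ uniform on $I$. If
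\[
E(g):=|I|\,\mathcal{H}^2(P_+,P_-)\le c_4L/M,
\]
then $\mathcal{R}(M,\sigma)\gs g(0)$.
\end{lemma}

\begin{proof}
For $\mathbf{s}\in\{-1,1\}^N$, obtain $\XX_{\mathbf{s}}$ from $\XX_0$ by lifting the $j$th cell to the graph of $s_jg(\cdot-u_j)$. Let $\mu_{\mathbf{s}}$ be the image of the uniform distribution on $\XX_0$. For small $c_3$, Appendix~\ref{app:manifolds} shows that $\mu_{\mathbf{s}}\in\mathcal{P}$, and $g$ is $1$-Lipschitz. The point $(u_j,g(0))$ is then at distance at least $g(0)$ from the graph of $-g(\cdot-u_j)$. So distinct $\XX_{\mathbf{s}}$ are at Hausdorff distance at least $g(0)$, and an estimate with error less than $g(0)/2$ identifies $\mathbf{s}$.

Choose $\mathbf{s}$ uniformly at random, and reveal for each observation the cell, if any, from which it came. These labels are independent of $\mathbf{s}$. Given the labels, the cells form independent testing problems, with $M_j$ observations in cell $j$. Let $\mathcal{A}=1-NE(g)/(2b^q)$ be the affinity of $P_+$ and $P_-$. By Appendix~\ref{app:testing}, the conditional probability of identifying every sign is at most $\prod_j(1-\mathcal{A}^{2M_j}/4)$.

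At least $N/2$ cells have $M_j\le2M/N$. Since $NL/M\to0$, we have $\mathcal{A}\ge\exp(-NE(g)/b^q)$ for large $M$. With $c_4=\delta qb^q/4$, each of these cells satisfies
\[
\mathcal{A}^{2M_j}\ge\exp(-4ME(g)/b^q)\ge M^{-\delta q}\ge1/N .
\]
The probability of identifying $\mathbf{s}$ is thus at most $(1-1/(4N))^{N/2}\le e^{-1/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
Fix a smooth $\chi:\RR^q\to[0,1]$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Let $c_5>0$ be a sufficiently small constant. Each function $g$ below has $\|g\|_{C^\gamma}\le c_3$, and is supported in a ball of radius $o(M^{-\delta})$, hence in $\frac12I$.

\emph{The terms $\rho_1$ and $\rho_2$.}
Take $g(u)=c_5r^\gamma\chi(u/r)$. Since $\mathcal{H}^2$ is at most twice the total variation distance, $E(g)\ls r^q$. If $\sigma>0$, joint convexity of $\mathcal{H}^2$ also gives
\[
E(g)\le\int2\big(1-e^{-g^2/(2\sigma^2)}\big)\,du\ls r^{q+2\gamma}/\sigma^2 .
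\]
So Lemma~\ref{lem:cells} applies when $r$ is a small constant multiple of $\max(\rho_1,\rho_2)$. This proves $\mathcal{R}(M,\sigma)\gs\max(\rho_1,\rho_2)^\gamma$.

\emph{The term $\rho_3$.}
If $\sigma\le\sigma_*$, then $\rho_3\le\sigma\le\rho_2$. In view of Lemma~\ref{lem:global}, it remains to treat $\sigma_*<\sigma<\sqrt{\sigma_*}$. Let $\omega=K\sqrt\ell$, with a constant $K\ge1$ to be chosen, and put
\[
g(u)=\sigma\tilde g(u/\sigma),\qquad\tilde g(u)=a\,\chi(u/\omega)\,e^{-|u|^2}\cos(\omega u_1),\qquad a=c_5\sigma^{\gamma-1}\omega^{-\gamma}.
\]
The derivatives of $g$ of order $j\le m+1$ are $\ls c_5(\sigma/\omega)^{\gamma-j}$, which gives the bound on its norm. Since $\sigma<\sigma_*/\sigma=e^{1-\ell}$, we have $a\le e^{-(\gamma-1)\ell}$.

Rescale by $\sigma$, and discard the last $Q-q-1$ coordinates, which are pure noise. Proposition~\ref{prop:planes}, with $\lambda$ the indicator function of $I'=I/\sigma\supset B(0,4\omega)$, gives
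\[
E(g)\le4\sigma^q\sum_{j\text{ odd}}\frac1{j!}\int\frac{(\varphi*\tilde g^j)^2}{\varphi*\lambda}\,du .
\]
We estimate these integrals with constants independent of $j$ and $K$. Outside $I'$, the Cauchy--Schwarz inequality bounds the integrand by $\varphi*\tilde g^{2j}$. Since $\tilde g$ is supported in $B(0,2\omega)$, this part contributes $\ls a^{2j}e^{-\omega^2}$.

On $I'$ we have $\varphi*\lambda\gs1$, so it suffices to bound $\|\varphi*\tilde g^j\|_2^2$. Omitting $\chi$ changes $\tilde g^j$ by a function of squared $L^2$ norm $\ls a^{2j}e^{-\omega^2}$. Without $\chi$, and for odd $j$, $\tilde g^j$ is $a^j$ times a convex combination of the functions $e^{-j|u|^2+ik\omega u_1}$ with $k$ odd. For each of these, Plancherel's theorem gives
\[
\big\|\varphi*e^{-j|u|^2+ik\omega u_1}\big\|_2^2\ls\int e^{-|\xi|^2-|\xi-k\omega\mathbf{e}_1|^2/(2j)}\,d\xi\ls e^{-\omega^2/(2j+1)} .
\]
Altogether,
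\[
E(g)\ls\sigma^qa^2\,\sup_{j\ge1}\exp\Big(-\Big(2(\gamma-1)(j-1)+\frac{K^2}{2j+1}\Big)\ell\Big).
\]
The infimum over $j\ge1$ of the inner bracket tends to infinity with $K$. Moreover, $\sigma^qa^2\le\sigma^\beta=e^{\beta(\ell-1)}L/M$ and $\ell\ge1$. Hence $E(g)\le c_4L/M$ for a sufficiently large constant $K$. Lemma~\ref{lem:cells} now yields
\[
\mathcal{R}(M,\sigma)\gs g(0)\sim(\sigma/\sqrt\ell)^\gamma\ge\rho_3^\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fixed} and~\ref{cor:small}]
For fixed $\sigma>0$, we have $\ell\sim L$ and $\rho\sim\log L/L$. The assertion about uniform distributions is contained in Lemma~\ref{lem:global}.

Let $\sigma=M^{-\nu}$. If $\nu\ge1/\beta$, then $\sigma\le\sigma_*$ and $\rho=\max(\rho_1,\rho_2)$. Here $\rho_2\le\rho_1$ exactly when $\sigma\le(L/M)^{\gamma/q}$. If $\nu<1/\beta$, then $\ell\sim L$ and $\rho_3\sim\sigma/\sqrt L$, while $\rho_1$ and $\rho_2$ are smaller by a power of $M$.
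\end{proof}

\subsection{Unbounded manifolds}\label{subsec:unbounded}

\begin{proof}[Proof of Theorem~\ref{theo:unbounded}]
Polynomials are not localized on all of $\RR^Q$, so for the upper bound we replace $w_n$ in \eqref{eq:w} by
\[
w_n(x,y)=n^q\prod_{k=1}^Q\Big(\frac{\sin n(y_k-x_k)}{n(y_k-x_k)}\Big)^{2S},
\]
with a fixed integer $S\ge q+\gamma+1$. Then \eqref{eq:wloc} holds for all $y\in\RR^Q$, with exponent $2S$. The proof of Theorem~\ref{theo:operator} applies without change to $\mu\in\mathcal{P}_\infty$. Indeed, $|z|\le5$, the estimates \eqref{eq:shells} and \eqref{eq:taylor} do not use boundedness of $\XX$, and the lower bound on $f_0$ is used only inside $B(0,3)$.

Since $|\sin\zeta/\zeta|\ls e^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$, we have $|(p\Psi_{\alpha,x})(y+it)|\ls n^{q+\gamma}e^{cn|t|}$ whenever $\|p\|_x=1$. Take $n=\lfloor\kappa\sqrt L\rfloor$ with a small constant $\kappa$. Then
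\[
|\UU(p\Psi_{\alpha,x})|\ls n^{q+\gamma}e^{cn^2}\ls M^{1/4}\qquad\text{on }\RR^Q .
\]
By \eqref{eq:unbiased}, Proposition~\ref{prop:bernstein}, and a union bound as in Step 4 above, \eqref{eq:event} holds with $\eta=1/(2c_0)$ and probability at least $1-M^{-\gamma}$. The proof of Theorem~\ref{theo:main}(a) then gives $\EE\,d_{\rm loc}(\widehat\XX_n,\XX)\ls n^{-\gamma}\sim L^{-\gamma/2}$.

For the lower bound we follow the construction of \cite{GPVW}. Let $\omega=K\sqrt L$ and $\varepsilon=c_5\omega^{-\gamma}$. Let $\mu_\pm$ be the law of $(U,\pm\varepsilon\cos\omega U_1,0)$, with $U$ standard Gaussian in $\RR^q$. These measures belong to $\mathcal{P}_\infty$. We rescale by $\sigma$ and apply Proposition~\ref{prop:planes}, with $\lambda$ the density of $U/\sigma$ and $g(u)=(\varepsilon/\sigma)\cos(\sigma\omega u_1)$. Completing the square shows that
\[
\big|\varphi*(\lambda e^{ik\sigma\omega u_1})\big|=(\varphi*\lambda)\exp\Big(-\frac{k^2\sigma^2\omega^2}{2(1+\sigma^2)}\Big).
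\]
Odd powers of $g$ involve only odd $k$. So the two laws of $Y_1$ satisfy $\mathcal{H}^2\ls\exp(-\sigma^2\omega^2/(1+\sigma^2))\le M^{-4}$ if $K$ is large enough. The two laws of $\mathcal{D}$ are then at total variation distance $\ls1/M$.

A set with loss less than $\varepsilon/2$ for $\mu_+$ contains a point within $\varepsilon/2$ of $(0,\varepsilon,0)$. That point lies in $B(0,1)$, at distance more than $\varepsilon/2$ from the support of $\mu_-$. The two point bound completes the proof.
\end{proof}

\section{Conclusions}

We have determined the minimax rate for recovering a smooth manifold from data with Gaussian noise, at every bounded noise level. The estimator rests on the observation in \cite{MO} that an unknown manifold can be probed at scale $1/n$ by an ambient polynomial of degree $O(n)$. At a fixed noise level, this is what separates the compact rate $(\log\log M/\log M)^\gamma$ from the unbounded rate $(\log M)^{-\gamma/2}$.

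Several questions are not addressed here.
\begin{itemize}
\item The estimator uses $q$, $\gamma$, $\sigma$ and constants depending on $\Lambda$. It would be useful to choose these from the data.
\item The rates do not involve $Q$, but our constants and the size of the grid do. We have not studied their optimal dependence on $Q$.
\item The same correction of the kernel may allow function approximation on an unknown manifold when the inputs are noisy.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Background on manifolds}\label{app:manifolds}

Let $\XX_0\subset\RR^Q$ be a $q$-plane, or a fixed compact $q$-dimensional $C^\infty$ submanifold without boundary. If $F:\XX_0\to\RR^Q$ has sufficiently small $C^\gamma$ norm, then $\mathrm{id}+F$ changes distances and volumes by factors between $1/2$ and $2$. Its image is $(\gamma,\Lambda)$-regular for all $\Lambda$ above a constant depending only on $\XX_0$ and $\gamma$.

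The first statement follows from the smallness of the Lipschitz constant of $F$. For the second, compose a graph chart of $\XX_0$ of small fixed radius with $\mathrm{id}+F$, and project to the tangent plane of the image at the center. This map is bounded in $C^\gamma$, and its derivative is close to an isometry. Since $\gamma>1$, the inverse function theorem gives an inverse, bounded in $C^\gamma$, on a ball of fixed radius. This produces the graph function, which we extend by a cutoff. The bound on the distortion of distances keeps the rest of the image out of a smaller fixed ball.

We use this for three choices of $\XX_0$: a sphere, the hypersurface in Section~\ref{subsec:lower}, and a plane. The constant $\Lambda_0$ is chosen to accommodate these and the corresponding densities.

\subsection{Background on testing}\label{app:testing}

The following facts can be found in \cite[Chapter 2]{Ts}. The affinity of two probability measures is $\mathcal{A}=1-\mathcal{H}^2/2$, and it is multiplicative under products. The total variation distance satisfies $\mathcal{H}^2/2\le\mathrm{TV}\le\mathcal{H}$, and it is subadditive under products. Under the uniform prior, every test between the two measures errs with probability at least $(1-\mathrm{TV})/2\ge\mathcal{A}^2/4$.

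Consequently, if no estimate can have loss less than $\varepsilon$ under both of two hypotheses, then the minimax risk is at least $\varepsilon(1-\mathrm{TV})/2$, where $\mathrm{TV}$ refers to the two laws of the data. This is Le Cam's two point bound.

\end{document}
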